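\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\tO}{\tilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\opt}{OPT}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Maximum Satisfiability in Data Streams: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In streaming Max-SAT, clauses over $n$ Boolean variables arrive one at a time, and we must output an assignment that satisfies as many of them as possible. For streams without duplicate clauses, Vu (COCOON 2022) gave single-pass algorithms that achieve, with high probability:
\begin{itemize}
\item ratio $1-\eps$ with exponential post-processing time, in $\tO(n/\eps^3)$ space, or in $\tO(n/\eps^4)$ space if clauses may be deleted;
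\item ratio $3/4-\eps$ with polynomial post-processing time, in $\tO(n/\eps)$ space, with or without deletions.
\end{itemize}
We derive these bounds and their update times from one algorithm: truncate every clause, take a sample, and run an unmodified offline algorithm on the sample. Deletions are handled directly by pairwise independent hashing, without $L_0$ samplers. Taking the offline algorithm to be exhaustive search gives the first result. Taking it to be the $0.758$ approximation of Goemans and Williamson gives the second, and in fact gives ratio $3/4$ in $\tO(n)$ space.
\end{abstract}

\section{Introduction}

\paragraph{Problem overview.}
A formula $\Phi$ is a multiset of $m$ clauses over $n$ Boolean variables. Each clause is a nonempty disjunction of literals on distinct variables, and its length is unrestricted. Write $\Phi(x)$ for the number of clauses satisfied by an assignment $x$. The Max-SAT problem asks for $\opt(\Phi)=\max_x\Phi(x)$ and an assignment attaining it. A streaming \emph{$\rho$ approximation} outputs an assignment $\hat x$ and an estimate $v$ such that $\rho\opt(\Phi)\le v\le\Phi(\hat x)$.

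\paragraph{The data stream model.}
An \emph{insertion-only} stream lists the clauses of $\Phi$. A \emph{dynamic} stream may also delete clauses inserted earlier, and $\Phi$ is what remains at the end. The algorithm makes one pass and knows $n$ and an upper bound $M\ge m$. Space is the number of bits kept during the pass. As in the analysis of \cite{Vu22}, the working memory of an offline solver run afterwards is not counted. Since a clause has to be read, update times are stated per literal of the incoming clause.

\paragraph{Motivation and past work.}
Chou, Golovnev and Velusamy \cite{CGV20} showed that ratios below $1/\sqrt2$ for the optimum \emph{value} are attainable in logarithmic space, while any larger constant ratio needs $\Omega(\sqrt n)$ space. Recent work \cite{ABF26,LL27,WY26} also concerns the value, in space too small to hold an assignment. For clauses of length at most $k$, Kogan and Krauthgamer \cite{KK15} gave a sketch of size $\tO(kn/\eps^2)$ that approximates the value of every assignment. Vu \cite{Vu22} obtained near-linear space with no bound on the length. We know of no other proof of his theorem.

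Vu discards the long clauses and samples the short ones. The output must then be random enough to satisfy clauses that were never stored. This calls for a separate randomized post-processing routine for each ratio. The $\tO(n/\eps)$ bound needs a further case analysis on the number of unit clauses. Deletions need $L_0$ samplers \cite{JST11}, together with the methods of McGregor et al.\ \cite{MTVV15} for sampling without replacement and for fast updates.

\paragraph{Main results.}
We give a simpler proof of the main theorem of \cite{Vu22}.

\begin{theorem}[{Vu \cite[Theorem 1]{Vu22}}]\label{thm:vu}
For streams without duplicate clauses, Max-SAT has the following single-pass algorithms, each correct with high probability.
\begin{itemize}
\item Insertion-only streams: ratio $3/4-\eps$ in $\tO(n/\eps)$ space, and ratio $1-\eps$ in $\tO(n/\eps^3)$ space, both with $O(1)$ update time.
\item Dynamic streams: ratio $3/4-\eps$ in $\tO(n/\eps)$ space, and ratio $1-\eps$ in $\tO(n/\eps^4)$ space. Update time $\tO(1)$ costs at most a further factor $\eps^{-1}\log n$ in space.
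\end{itemize}
Post-processing takes polynomial time for ratio $3/4-\eps$ and exponential time for ratio $1-\eps$.
\end{theorem}

All four algorithms are instances of one reduction, which does not need the factor $\eps^{-1}\log n$.

\begin{theorem}\label{thm:reduction}
Let $\mathcal A$ be an offline Max-SAT algorithm that accepts repeated clauses and returns an $\alpha$-approximate assignment with high probability. Then there is a single-pass algorithm that is an $\alpha-\eps$ approximation with high probability and uses
\begin{itemize}
\item $\tO(n/\eps^3)$ space and $O(1)$ update time on insertion-only streams;
\item $\tO(n/\eps^4)$ space and $\tO(1)$ update time on dynamic streams without duplicate clauses.
\end{itemize}
Its post-processing takes polynomial time plus one call to $\mathcal A$.
\end{theorem}

The simplification comes from three changes.
\begin{enumerate}
\item \emph{Long clauses are truncated and kept.} An assignment that satisfies part of a clause satisfies all of it, so the answer of $\mathcal A$ needs no repair. This removes both post-processing routines.
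\item \emph{For ratio $3/4$, the accuracy is a constant.} Vu remarks that his method can also use the offline algorithm of \cite{GW95}, whose ratio exceeds $3/4$. We spend that surplus on the truncation and sampling errors, which removes the case analysis.
\item \emph{The dynamic sample need not be uniform.} We may lose an $\eps$ fraction of it to hash collisions. Counters and exclusive-ors then replace the cited sampling algorithms.
\end{enumerate}
The algorithm of \cite{GW95} uses semidefinite programming, whereas Vu's proof uses a linear program. We invoke it only to make the post-processing polynomial, and Appendix~\ref{app:lp} shows how to avoid it.

The individual tools are known. Lemma~\ref{lem:sample} is the usual sampling argument, also used in \cite{Vu22}. The random flips in Lemma~\ref{lem:truncate} are those of Vu's algorithm, moved into the analysis. Earlier, Crescenzi and Trevisan \cite{CT97} used the probabilistic method to shorten disjunctions in offline reductions. In Lemma~\ref{lem:dynamic}, hashing into buckets for fast updates follows \cite{MTVV15}. Reading a lone item from a cell is familiar from dynamic sampling \cite{FIS05} and invertible Bloom filters \cite{EG11}, and the fingerprints are Zobrist's \cite{Z70}.

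\paragraph{Notation and preliminaries.}
We assume $n\ge2$ and $0<\eps<1/2$. ``With high probability'' (w.h.p.) means with probability at least $1-n^{-c}$ for any prescribed constant $c$, and $K$ is a large constant depending only on $c$. The notation $\tO$ hides powers of $\log(nM/\eps)$. Operations on $O(\log(nM/\eps))$-bit integers, including drawing one at random, take unit time. Counters are kept modulo $2M+1$, which determines their final values. A random assignment shows that $\opt(\Phi)\ge m/2$.

\paragraph{Chernoff bound.}
Let $Y$ be a sum of independent $0/1$ variables, or the number of marked items in a uniformly random subset of fixed size. If $\E Y\le\mu$, then (see \cite{H63})
\begin{equation}\label{eq:chernoff}
\Pr\bigl[\,|Y-\E Y|>\eps\mu\,\bigr]\le 2e^{-\eps^2\mu/3}.
\end{equation}

\paragraph{Organization.}
Section~\ref{sec:alg} proves both theorems. It does not depend on the appendix.

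\section{A Streaming Algorithm for Max-SAT}\label{sec:alg}

Set $t=\lceil Kn/\eps^2\rceil$ and $k=\lceil\eps^{-1}\ln(1/\eps)\rceil$. Let $\Psi$ be a formula with $m$ clauses. A formula $W$ together with a rate $p>0$ is a \emph{faithful sample} of $\Psi$ if
\[
|W(x)/p-\Psi(x)|\le 2\eps m\qquad\text{for every assignment }x.
\]

\begin{lemma}\label{lem:sample}
A uniformly random choice of $\min(t,m)$ clauses of $\Psi$, with $p=\min(1,t/m)$, is a faithful sample w.h.p.
\end{lemma}
\begin{proof}
If $m\le t$, then $W=\Psi$. Otherwise $\E W(x)=p\Psi(x)\le pm=t$. Apply \eqref{eq:chernoff} with $\mu=pm$ to each of the $2^n$ assignments. The total failure probability is at most $2^{n+1}e^{-Kn/3}$.
\end{proof}

To \emph{truncate} a clause, keep any $k$ of its literals, or all of them if it has at most $k$. Let $\Phi'$ be the multiset of the $m$ truncated clauses of $\Phi$.

\begin{lemma}\label{lem:truncate}
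We have $\Phi'(x)\le\Phi(x)$ for every $x$, and $\opt(\Phi')\ge(1-\eps)\opt(\Phi)$.
\end{lemma}
\begin{proof}
The first claim is immediate. For the second, take an optimal assignment for $\Phi$ and flip each variable independently with probability $\eps$. Consider a clause that was satisfied before the flips. If it has at most $k$ literals, its truncation contains a literal that was true, and this literal stays true with probability $1-\eps$. Otherwise its truncation has $k$ literals, each now true independently with probability at least $\eps$, so it is violated with probability at most $(1-\eps)^k\le\eps$. Hence the expected value of $\Phi'$ is at least $(1-\eps)\opt(\Phi)$.
\end{proof}

\begin{center}
\fbox{\parbox{0.93\linewidth}{
\textbf{Algorithm 1:} Truncate, sample, solve.
\begin{enumerate}
\item During the pass, truncate each clause and collect a faithful sample $(W,p)$ of $\Phi'$.
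\item Afterwards, output $\hat x=\mathcal A(W)$ and $v=W(\hat x)/p-2\eps m$.
\end{enumerate}}}
\end{center}

\paragraph{Post-processing.}
Suppose that the sample is faithful and that $W(\hat x)\ge\alpha\opt(W)$. Using faithfulness twice, Lemma~\ref{lem:truncate}, and $m\le2\opt(\Phi)$, we get
\begin{equation}\label{eq:chain}
\Phi(\hat x)\ge\Phi'(\hat x)\ge v\ge\frac{\alpha\opt(W)}{p}-2\eps m\ge\alpha\opt(\Phi')-4\eps m\ge(\alpha-9\eps)\opt(\Phi).
\end{equation}

\paragraph{Handling deletions.}
In a dynamic stream, truncation keeps the literals on the $k$ variables of least index. The \emph{code} of a clause lists the kept literals in order, padded with zeros to a fixed length of $O(k\log n)$ bits. Thus a clause has the same code when it is inserted and when it is deleted.

\begin{lemma}\label{lem:dynamic}
On a dynamic stream without duplicate clauses, a faithful sample of $\Phi'$ can be obtained w.h.p.\ in $\tO(n/\eps^4)$ space with $\tO(1)$ update time.
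\end{lemma}
\begin{proof}
\emph{The sketch.} Let $s$ be the least power of two with $s\ge4t/\eps$, and let $w=\lceil K\log_2(Ms)\rceil$. Give each of the $2n$ literals an independent uniform vector in $\F_2^w$. The \emph{fingerprint} $\phi(C)$ of a clause $C$ is the sum of the vectors of all its literals, before truncation. Its first $\log_2s$ bits place $C$ in one of $s$ \emph{buckets}. Each bucket $i$ has its own independent random affine map $h_i:\F_2^w\to\F_2^w$, whose values are uniform and pairwise independent.

For $0\le j\le w$, \emph{cell} $(i,j)$ consists of the clauses $C$ in bucket $i$ for which the first $j$ bits of $h_i(\phi(C))$ are zero. For each cell we store only the number of its clauses and the exclusive-or of their codes. If the number is $1$, the cell reveals a truncated clause. An insertion or deletion changes at most $w+1$ cells, so the update time is $\tO(1)$. The space, including the random vectors and maps, is $\tO(sk+n)=\tO(n/\eps^4)$.

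\emph{Collisions.} If $C\ne D$, some literal lies in exactly one of them, so $\phi(C)+\phi(D)$ is uniform. The two clauses therefore share a bucket with probability $1/s$ and a fingerprint with probability $2^{-w}$. Let $m_i$ be the final size of bucket $i$, which is the counter of cell $(i,0)$. Then $P=\sum_i m_i(m_i-1)$ has mean at most $m^2/s$. We run $\lceil K\log_2n\rceil$ independent copies of the sketch and use one with the least $P$. By Markov's inequality and a union bound, w.h.p.\ this copy has $P\le2m^2/s$ and gives the clauses of $\Phi$ distinct fingerprints. Fix the literal vectors of all copies so that this holds. The choice of copy depends only on these vectors, so its maps $h_i$ remain independent and uniform.

\emph{The sample.} Let $j\ge0$ be least such that $p=2^{-j}$ satisfies $pm\le2t$. Note that $j\le w$. Let $W$ consist of the truncated clauses revealed by the cells $(1,j),\dots,(s,j)$. A clause of bucket $i$ lies in cell $(i,j)$ with probability $p$, and any two of them both do with probability $p^2$. So the clause is alone there with probability between $p-p^2(m_i-1)$ and $p$. Summing over the clauses whose truncations are satisfied by $x$ gives
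\[
0\le p\,\Phi'(x)-\E W(x)\le p^2P\le\frac{2pm}{s}\cdot pm\le\eps pm .
\]
It remains to show that w.h.p.\ $|W(x)-\E W(x)|\le\eps pm$ for all $x$. If $j=0$, then $W$ does not depend on the maps $h_i$, and the difference is zero. Otherwise $pm>t$, and $W(x)$ is a sum of independent $0/1$ variables, one per bucket. Then \eqref{eq:chernoff} with $\mu=pm$ bounds the total failure probability by $2^{n+1}e^{-Kn/3}$.
\end{proof}

\paragraph{Completing the proofs.}
It remains to choose the sampler and the offline algorithm.

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Run Algorithm~1 with $\eps/9$ in place of $\eps$. By \eqref{eq:chain}, only its first step needs to be implemented. Lemma~\ref{lem:dynamic} does this for dynamic streams.

For insertion-only streams, keep the first $k$ literals of each clause and use reservoir sampling \cite{V85}. The first $t$ truncated clauses fill $t$ slots. For $r>t$, the $r$th one draws a uniform $u\in\{1,\dots,r\}$ and overwrites slot $u$ if $u\le t$. This yields the uniform sample of Lemma~\ref{lem:sample}, with $O(1)$ update time and $O(tk\log n+\log M)=\tO(n/\eps^3)$ space.
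\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vu}]
For ratio $1-\eps$, apply Theorem~\ref{thm:reduction} with exhaustive search as $\mathcal A$.

Goemans and Williamson \cite{GW95} give a randomized polynomial-time algorithm for weighted Max-SAT whose expected value is at least $0.758$ times the optimum. No run exceeds the optimum, so each run reaches $0.755$ times the optimum with probability at least $0.003$. Let $\mathcal A$ return the best of $O(\log n)$ runs, and apply Theorem~\ref{thm:reduction} with $\alpha=0.755$ and $\eps=0.005$. This gives ratio $3/4$ in $\tO(n)$ space with polynomial post-processing time. The update time is $O(1)$ for insertion-only streams and $\tO(1)$ for dynamic streams.
\end{proof}

\appendix
\section{Ratio $3/4-\eps$ without semidefinite programming}\label{app:lp}

Here is a second proof of the $3/4-\eps$ claims of Theorem~\ref{thm:vu}, for streams without duplicates. It keeps Vu's case distinction and his use of the rounding in \cite{GW94}. His repeated random trials are replaced by the standard pairwise independent sample space \cite{ABI86} and by conditional expectations. Let $B=\lceil2n/\eps\rceil$. Run both procedures below, and choose between them at the end. Each uses $\tO(n/\eps)$ space and polynomial post-processing time, with update time $O(1)$ for insertion-only streams and $\tO(1)$ for dynamic streams.

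\paragraph{Many clauses: $m>B$.}
There are at most $2n$ unit clauses, so the number $m'$ of other clauses is at least $(1-\eps)m$. Identify the variables with distinct nonzero vectors of $\F_2^d$, where $n<2^d\le2n$. For $a\in\F_2^d$, let the assignment $x^a$ give variable $u$ the value $\chi_u(a)=(-1)^{a\cdot u}$, with $+1$ meaning true. For a non-unit clause, let $u,u'$ be its two least variables and $\sigma,\sigma'\in\{\pm1\}$ their signs. The function
\[
\tfrac14\bigl(1-\sigma\chi_u-\sigma'\chi_{u'}+\sigma\sigma'\chi_{u+u'}\bigr)
\]
of $a$ is the indicator that $x^a$ falsifies both literals, and its mean is $1/4$. Let $f$ be the sum of these functions. Store the $2^d$ integer coefficients of $4f$ in the basis $(\chi_u)$. An update changes at most four of them. At the end, choose $a$ minimizing $f$. Then $x^a$ satisfies at least $v=m'-f(a)\ge\frac34m'\ge(\frac34-\eps)m$ clauses.

\paragraph{Few clauses: $m\le B$.}
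Truncate with $k=5$ and recover all of $\Phi'$. For insertion-only streams, store the first $B$ truncated clauses. For dynamic streams, use the cells $(i,0)$ in $\lceil K\log_2B\rceil$ copies of the sketch of Lemma~\ref{lem:dynamic}, where $s$ is now the least power of two with $s\ge2B$. In each copy a given clause is alone in its bucket with probability at least $1/2$, so w.h.p.\ every clause is revealed somewhere. Append to every code the clause's fingerprint in the first copy. These fingerprints are distinct w.h.p., so each clause can be counted exactly once.

Now maximize $\sum_Cz_C$, over the clauses with at most four literals, subject to
\[
z_C\le\sum_{\ell\in C}y_\ell,\qquad y_\ell+y_{\bar\ell}=1,\qquad y_\ell,z_C\in[0,1].
\]
Set the variables independently so that each literal $\ell$ is true with probability $\frac14+\frac12y_\ell$. By the AM--GM inequality, a clause $C$ with $r\le4$ literals is violated with probability at most
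\[
\Bigl(\frac34-\frac{z_C}{2r}\Bigr)^r\le1-\frac34z_C .
\]
By convexity it suffices to check this inequality at $z_C=0$, where it is clear, and at $z_C=1$, where the left side is $\frac14,\frac14,(\frac7{12})^3,(\frac58)^4$ for $r=1,2,3,4$. A clause with five literals is violated with probability at most $(3/4)^5<1/4$. The optimum of the linear program plus the number of five-literal clauses of $\Phi'$ is at least $\opt(\Phi)$. Hence the expected value of $\Phi'$ is at least $\frac34\opt(\Phi)$. The method of conditional expectations finds $\hat x$ with $\Phi'(\hat x)\ge\frac34\opt(\Phi)$, and we output it with $v=\Phi'(\hat x)\le\Phi(\hat x)$.

\end{document}
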